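\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Kinf}{\mathcal K_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{From Asymptotic to Fixed-time Stability by Scaling and Arbitrarily Small Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a globally asymptotically stable system can be scaled into a fixed-time stable system with a continuous right-hand side: this is possible if and only if the lengths of its trajectories tend to zero as the initial state approaches the equilibrium. The condition can fail for a cubic system in the plane. Our main result is that, for analytic systems, an arbitrarily small change of direction removes the obstruction. Every globally asymptotically stable analytic system, in any dimension, becomes fixed-time stable after its vector field is rotated by an arbitrarily small state-dependent angle and then scaled. For polynomial systems, a sum of two powers suffices as the speed. The rotated field is piecewise smooth, and the settling-time bound holds for all of its Carath\'eodory solutions. The result is false for $C^\infty$ systems, even if rotations up to a right angle are allowed.
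\end{abstract}

\section{Introduction}
Finite-time stability (FTS) \cite{bhat2000} and fixed-time stability (FxTS) \cite{polyakov} require that an equilibrium be reached exactly, in the second case before a deadline common to all initial states. A popular way of obtaining these properties is to take a system $\dot x=f(x)$ whose equilibrium is globally asymptotically stable (GAS) and to change its speed. This has been done for gradient flows \cite{cortes,gargpanagou}, for proximal dynamics \cite{gargmvip}, and recently for non-monotone variational inequalities under an error bound \cite{arefizadeh}.

How far does this method extend? The authors in \cite{ozaslan} obtain FxTS by scaling when the origin is globally exponentially stable, $f$ is globally Lipschitz, and $\|f(x)\|\ge m\|x\|^\beta$. Garg \cite{garg} proposes that GAS and FxTS are equivalent under scaling. The main theorem there, \cite[Theorem 4]{garg}, proves FxTS of $\dot x=(\|f\|^{-p}+\|f\|^{-q})f$ under a uniform negativity condition on $\nabla f+\nabla f^T$, which again forces exponential convergence. Results that assume only GAS, such as \cite{gsw,jongeneel}, change coordinates by a homeomorphism and give no control over the direction of the new vector field.

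The quantity that governs scaling is length. Normalization reparametrizes trajectories \cite{murray,gargmvip}, and a path traversed in finite time at bounded speed has finite length. The length of a trajectory as a function of its initial state, and the continuity of this function at an equilibrium, were studied in \cite{bhat2010}. The classical way to bound length is the argument of {\L}ojasiewicz for the gradient of an analytic function \cite{loj}. It cannot be applied to a general GAS system through a Lyapunov function, because a GAS polynomial system may have no analytic \cite{ahmadi} and no semialgebraic \cite{planar} Lyapunov function, even locally.

This paper makes two contributions. First, we replace the hypothesis of \cite[Theorem 4]{garg} with a necessary and sufficient condition for scaling to FxTS, valid for every continuous GAS field (Theorem \ref{thm:scaling}). A cubic example violates it, so scaling alone does not give the proposed equivalence. Second, and mainly, we prove that every analytic GAS system becomes FxTS if the scaling is accompanied by an arbitrarily small rotation of the vector field (Theorem \ref{thm:main}). Nothing is assumed about the Jacobian, the rate of convergence, or the form of a Lyapunov function. The proof divides the shell $\|x\|\approx r$ into $O(|\ln r|^{n-1})$ sets such that a small rotation lets a trajectory skip everything between its first and last visits to one set. We obtain these sets from Lipschitz stratifications \cite{mostowski}, and we realize the shortcuts by a patchy feedback in the spirit of \cite{ancona}.

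Section \ref{sec:prelim} fixes the definitions and recalls the results we use. Section \ref{sec:length} proves the length estimates. Section \ref{sec:stability} derives the stability theorems and gives two examples that mark their limits, and Section \ref{sec:conc} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}
\textit{Notations}: The norm $\|\cdot\|$ is Euclidean, $\R^n_*=\R^n\setminus\{0\}$, and $\Lip$ denotes the least Lipschitz constant. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,\infty)$. For $k\in\mathbb Z$ and $r>0$, we use the shells
\begin{align*}
A_k&=\{x\;|\;e^k\le\|x\|\le e^{k+1}\},\\
\hat A(r)&=\{x\;|\;e^{-2}r\le\|x\|\le e^3r\}.
\end{align*}
The letter $C$ denotes a constant that may change from line to line. It never depends on the shell or on the trajectory.

Consider the system
\begin{align}\label{eq:sys}
\dot x=f(x),
\end{align}
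where $f:\R^n\to\R^n$ is continuous and $f(0)=0$. Solutions of all systems in this paper are Carath\'eodory solutions, i.e., locally absolutely continuous functions satisfying the equation almost everywhere. Uniqueness is not assumed.

\begin{Definition}
Suppose that the origin is Lyapunov stable, that a solution starts from every point, and that all maximal solutions are defined on $[0,\infty)$. The origin is GAS if every solution tends to $0$, FTS if every solution vanishes from some time on, and FxTS with settling time at most $T$ if every solution vanishes for $t\ge T$.
\end{Definition}

\emph{Throughout the paper, the origin is GAS for \eqref{eq:sys}.} We use Kurzweil's converse theorem in the following form.

\begin{Lemma}[\cite{kurzweil,cls}]\label{lem:V}
There are a smooth function $V$ and $\alpha_1,\alpha_2\in\Kinf$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for all $x$, and $\nabla V(x)^Tf(x)<0$ for $x\ne0$.
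\end{Lemma}

In particular, the direction $u=f/\|f\|$ is well defined and continuous on $\R^n_*$. Our main result needs one regularity property of $u$.

\begin{Definition}
The field $f$ (or its direction $u$) is \emph{tame at the origin} if there is a continuous semialgebraic unit vector field $w$ on some set $\{0<\|x\|\le R\}$ with $\|u(x)-w(x)\|\to0$ as $x\to0$. It is \emph{tame at infinity} if the same holds on some set $\{\|x\|\ge R\}$ as $\|x\|\to\infty$.
\end{Definition}

\begin{Remark}\label{rem:tame}
Polynomial fields, and more generally semialgebraic ones, are tame at both ends with $w=u$. If $f$ is of class $C^\nu$ and $\|f(x)\|\ge c\|x\|^\nu$ near $0$ for some $c>0$, then its Taylor polynomial $P$ of degree $\nu$ satisfies $\|f-P\|=o(\|f\|)$. Hence $f$ is tame at the origin with $w=P/\|P\|$. By the {\L}ojasiewicz inequality \cite{bm}, this covers every $f$ that is analytic near the origin, since the origin is an isolated zero.
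\end{Remark}

We use two elementary facts from \cite{bcr}: functions defined by first-order formulas from semialgebraic data are semialgebraic, and a positive semialgebraic function of $r>0$ exceeds some power $r^K$ for all small $r$. We also need two deeper results.

\begin{Lemma}[\cite{par88,par94,nv}]\label{lem:strat}
Let $B\subset\R^n$ be a closed ball centered at $0$, and let finitely many compact semialgebraic subsets of $B$ be given. There are compact semialgebraic sets $\{0\}\subset S^0\subset\dots\subset S^n=B$ and a constant $L\ge1$ such that:
\begin{itemize}
\item[(i)] $S^0$ is finite, and $S^m\setminus S^{m-1}$ is empty or a $C^1$ submanifold of dimension $m$. The components of these sets are called strata, and each given set is a union of strata.
\item[(ii)] If $m\ge1$, $y\in S^m\setminus S^{m-1}$, and $\xi$ is tangent to the stratum at $y$, then there is a vector field $X$ on $B$, tangent to all strata, with $X(y)=\xi$ and $\Lip X\le L\|\xi\|/\dist(y,S^{m-1})$.
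\end{itemize}
\end{Lemma}

These are properties of a Lipschitz stratification in the sense of Mostowski \cite{mostowski} that is compatible with the given sets and with $\{0\}$. Existence is proved in \cite{par94} for subanalytic sets and in \cite{nv} for all polynomially bounded o-minimal structures, including the semialgebraic one. Part (ii) is the extension property \cite[Proposition 1.5]{par88}, applied to the field that equals $0$ on $S^{m-1}$ and $\xi$ at $y$, and then to each higher skeleton in turn.

\begin{Lemma}[{\cite[Corollary 5.7]{yc}}]\label{lem:cover}
For a semialgebraic set $S$ of dimension at most $m$, there is a constant $C$ such that, for $0<\rho\le R$, the part of $S$ in any ball of radius $R$ can be covered by $C(R/\rho)^m$ balls of radius $\rho$.
\end{Lemma}

\section{New results on the length of trajectories}\label{sec:length}
We first separate the direction of a system from its speed. Let $v$ be a Borel unit vector field on $\R^n_*$. An \emph{orbit} of $v$ is a solution $x:[0,t_1]\to\R^n_*$ of $\dot x=v(x)$ with $t_1>0$. We call $v$ \emph{admissible} if an orbit starts from every point of $\R^n_*$ and there is $\alpha\in\Kinf$ with $\|x(t)\|\le\alpha(\|x(0)\|)$ along all orbits. By Peano's theorem and Lemma \ref{lem:V}, $u$ is admissible. A \emph{speed} is a continuous function $s:\R^n\to[0,\infty)$ that vanishes exactly at $0$. Consider
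\begin{align}\label{eq:sv}
\dot x=s(x)v(x),
\end{align}
where, here and below, the right-hand side is set to $0$ at $x=0$.

\begin{Lemma}\label{lem:time}
Let $v$ be admissible and $s$ be a speed. The origin is FxTS for \eqref{eq:sv} with settling time at most $T$ if and only if the integral of $1/s$ with respect to arc length is at most $T$ along every orbit of $v$.
\end{Lemma}
\begin{proof}
In $\R^n_*$, the solutions of \eqref{eq:sv} are the reparametrized orbits, and the integral is the travel time. This gives necessity. Conversely, the bound by $\alpha$ gives Lyapunov stability and prevents solutions from leaving the origin. A solution that is maximal among those avoiding the origin is defined on some $[0,t^*)$ with $t^*\le T$. It is bounded, so it has bounded velocity and a limit at $t^*$. This limit is $0$, since otherwise the solution could be continued in $\R^n_*$.
\end{proof}

The goal of this section is an admissible field close to $u$ whose orbits are short. We begin with a purely geometric statement. Fix a stratification as in Lemma \ref{lem:strat} and write $d_j(x)=\dist(x,S^j)$. A \emph{tangent field} is a Lipschitz field on $B$ that is tangent to all strata, extended to $\R^n$ by composition with the projection onto $B$. Its flow preserves every stratum. Indeed, by uniqueness of solutions, the times at which a solution lies in a given stratum, or outside $B$, form an open set, and these sets partition $\R$.

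For $0<\delta\le1/10$, a \emph{$\delta$-motion} is the flow $\Phi_t$, $t\in[0,1]$, of a tangent field that depends on $t$ in a piecewise constant manner and is $\delta$-Lipschitz at each time. It fixes $0$, and Gronwall's inequality gives
\begin{align}\label{eq:motion}
\Lip(\Phi_t-\mathrm{id})\le2\delta,\qquad\|\partial_t\Phi_t(z)\|\le2\delta\|z\|.
\end{align}
In particular, it changes $\|z\|$ and each $d_j(z)$ by a factor between $1/2$ and $2$. Write $x\sim_\delta y$ if $\Phi_1(x)=y$ for some $\delta$-motion. Reversing a motion shows that this relation is symmetric. Concatenating two motions, with durations in the ratio $\delta:\delta'$, shows that $x\sim_\delta y\sim_{\delta'}z$ implies $x\sim_{\delta+\delta'}z$.

\begin{Lemma}\label{lem:classes}
Fix the stratification and $\delta\in(0,1/10]$. For all sufficiently small $r=e^k$ and all $0<\eta\le\delta r$, the shell $A_k$ is the union of at most $C\ln^{n-1}(r/\eta)$ compact sets $Q$ with the following property. For all $x,y\in Q$, there are points $\tilde x\sim_\delta\tilde y$ with $\|x-\tilde x\|\le\eta$ and $\|y-\tilde y\|\le\eta$. The constant $C$ does not depend on $r$ or $\eta$.
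\end{Lemma}
\begin{proof}
Take $r$ so small that $\hat A(r)\subset B$ and $d_0(z)=\|z\|$ on $\hat A(r)$. We use a packing argument for the measure
\begin{align*}
d\mu=\frac{dz}{d_0(z)d_1(z)\cdots d_{n-1}(z)}.
\end{align*}

\emph{Step 1: each $x\in\hat A(r)\setminus S^{n-1}$ has a compact set $G(x)\subset\{z\;|\;z\sim_{\delta/4}x\}$ with $\mu(G(x))\ge c_0$, where $c_0>0$ does not depend on $x$ or $r$.}

Put $\kappa=1/(16nL)$, $d_j=d_j(x)$, and $a_j=\kappa^nd_{j-1}$, so that $a_1\ge\dots\ge a_n>0$. We construct orthonormal vectors $\xi_1,\dots,\xi_n$ and tangent fields $X_1,\dots,X_n$ with
\begin{align}\label{eq:frame}
\Lip X_j\le1,\qquad\|X_j(x)-a_j\xi_j\|\le\frac{a_j}{8n}.
\end{align}
As in Mostowski's chains, we look for a gap among the distances. Given $j$, let $m\ge j$ be the least index with $d_m\le\kappa d_{m-1}$; it exists because $d_n=0$. By minimality, $d_{m-1}\ge\kappa^{n-1}d_{j-1}$, that is, $a_j\le\kappa d_{m-1}$. Let $y\in S^m$ be nearest to $x$. Then $d_{m-1}(y)\ge d_{m-1}-d_m\ge d_{m-1}/2>0$, so $y$ lies in a stratum of dimension $m\ge j$. Choose a unit vector $\xi_j$ tangent to this stratum at $y$ and orthogonal to $\xi_1,\dots,\xi_{j-1}$. Lemma \ref{lem:strat}(ii) gives $X_j$ with $X_j(y)=a_j\xi_j$ and $\Lip X_j\le2La_j/d_{m-1}\le2L\kappa\le1$. Moreover,
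\begin{align*}
\|X_j(x)-X_j(y)\|\le2La_j\frac{d_m}{d_{m-1}}\le2L\kappa a_j,
\end{align*}
which proves \eqref{eq:frame}.

Let $\phi^j$ be the flow of $X_j$, put $\tau=\delta/(64n^2)$, and define
\begin{align*}
F(t)=\phi^1_{t_1}\circ\dots\circ\phi^n_{t_n}(x),\qquad G(x)=F([0,\tau]^n).
\end{align*}
Since $n\tau\le\delta/4$, every $z\in G(x)$ satisfies $z\sim_{\delta/4}x$. Let $z_j=\phi^j_{t_j}\circ\dots\circ\phi^n_{t_n}(x)$. For $i\ge j$ we have $\|X_i(z)\|\le2a_j+\|z-x\|$, so $\|z_j-x\|\le2a_j(e^{n\tau}-1)\le4n\tau a_j$. Hence
\begin{align*}
\|X_j(z_j)-a_j\xi_j\|\le\Big(\frac1{8n}+4n\tau\Big)a_j.
\end{align*}
Also, $\Lip(\phi^1_{t_1}\circ\dots\circ\phi^{j-1}_{t_{j-1}}-\mathrm{id})\le2n\tau$. Therefore, changing $t_j$ by $h$ inside the cube changes $F$ by $ha_j\xi_j$, up to an error of at most $(\frac1{8n}+8n\tau)a_j|h|\le a_j|h|/(4n)$. Changing one coordinate at a time and using orthonormality, we obtain
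\begin{align*}
\|F(t)-F(t')\|\ge\frac12\Big(\sum_ja_j^2(t_j-t_j')^2\Big)^{1/2}.
\end{align*}
Thus a $2$-Lipschitz map takes $G(x)$ onto a box with sides $\tau a_j$, and $\vol G(x)\ge2^{-n}\tau^n\prod_ja_j$. Since $d_j(z)\le2d_j$ on $G(x)$, we may take $c_0=4^{-n}\tau^n\kappa^{n^2}$.

\emph{Step 2: for $0<\rho\le r/10$, the set $Z_\rho=\{z\in\hat A(r)\;|\;d_{n-1}(z)\ge\rho\}$ satisfies $\mu(Z_\rho)\le C\ln^{n-1}(r/\rho)$.}

Put $\rho_0=e^3r$. Split $Z_\rho$ into at most $C\ln^{n-1}(r/\rho)$ pieces on which $\rho_j/2<d_j\le\rho_j$ for $1\le j\le n-1$, where $\rho_0\ge\rho_1\ge\dots\ge\rho_{n-1}$ are of the form $2^{-i}\rho_0$. Each piece lies in a ball of radius $\rho_0$. Its part in any ball of radius $\rho_{j-1}$ is within distance $\rho_j$ of the part of $S^j$ in the concentric ball of radius $2\rho_{j-1}$. By Lemma \ref{lem:cover}, that part of the piece can be covered by $C(\rho_{j-1}/\rho_j)^j$ balls of radius $\rho_j$. Iterating, the volume of the piece is at most
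\begin{align*}
C\rho_{n-1}^n\prod_{j=1}^{n-1}\Big(\frac{\rho_{j-1}}{\rho_j}\Big)^j=C\rho_0\rho_1\cdots\rho_{n-1}.
\end{align*}
Since $d_0\ge e^{-5}\rho_0$, each piece has $\mu$-measure at most $C$.

\emph{Step 3: packing.} By Lemma \ref{lem:cover}, for $0<c_1\le1/2$, the set $\{d_{n-1}<c_1\eta\}$ occupies a volume of at most $Cc_1\eta^n$ in any ball of radius $\eta/2$. Fix $c_1$ so small that this is less than the volume of the ball. For each $x\in A_k$, we can then choose $x'$ with $\|x'-x\|\le\eta/2$ and $d_{n-1}(x')\ge c_1\eta$. All the sets $G(x')$ lie in $Z_{c_1\eta/2}$. By Steps 1 and 2, a maximal disjoint family $G(x_1'),\dots,G(x_N')$ among them has $N\le C\ln^{n-1}(r/\eta)$ members.

Let $Q_i$ be the closure of $\{x\in A_k\;|\;G(x')\cap G(x_i')\ne\emptyset\}$. By maximality, these sets cover $A_k$. Every point of $Q_i$ is within $\eta$ of a point $\tilde x$ with $\tilde x\sim_{\delta/2}x_i'$, and any two such points are related by $\sim_\delta$.
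\end{proof}

Polylogarithmic bounds of a similar form are known for coverings of semialgebraic sets by charts \cite{cfy}. What we need from Lemma \ref{lem:classes} is that points are related by motions of the whole space, since such a motion carries an arc of a trajectory along with its endpoint. We now make use of this.

An \emph{$\epsilon$-path} is a Lipschitz curve $c:[0,1]\to\R^n_*$ with $\dot c\ne0$ and $\|\dot c/\|\dot c\|-u(c)\|\le\epsilon$ almost everywhere. Its \emph{relative length} is $\int_0^1\|\dot c\|/\|c\|\,dt$. A \emph{unit arc} is a solution $\gamma:[0,1]\to\R^n_*$ of $\dot\gamma=\|\gamma\|u(\gamma)$. A unit arc starts from every point of $\R^n_*$.

\begin{Definition}
A nonempty compact set $Q\subset\R^n_*$ is an \emph{$\epsilon$-cluster} if, for every unit arc $\gamma$ with $\gamma(1)\in Q$ and every $y\in Q$, there is an $\epsilon$-path of relative length at most $2$ from $\gamma(0)$ to $y$.
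\end{Definition}

\begin{Lemma}\label{lem:clusters}
Let $0<\epsilon\le1$. Each shell $A_k$ is the union of a finite number $N_k$ of $\epsilon$-clusters. One can take $N_k\le C(1+|k|)^{n-1}$ for $k\le0$ if $u$ is tame at the origin, and for $k\ge0$ if $u$ is tame at infinity.
\end{Lemma}
\begin{proof}
The proof applies to any continuous unit field $u$. Let $\delta$ be a sufficiently small absolute multiple of $\epsilon$; the symbol $O(\cdot)$ hides only absolute constants.

Suppose that $u$ is tame at the origin, with $w$ defined on $B\setminus\{0\}$. Cover the unit sphere by finitely many closed caps $U_i$ of diameter at most $\delta$, and apply Lemma \ref{lem:strat} to the compact sets $w^{-1}(U_i)\cup\{0\}$. Motions preserve these sets, so
\begin{align}\label{eq:w}
\|w(\Phi_t(z))-w(z)\|\le\delta,\qquad z\in B\setminus\{0\}.
\end{align}
Let $\omega(r)$ be the infimum of $\delta r$ and of all distances $\|z-z'\|$ with $z,z'\in\hat A(r)$ and $\|w(z)-w(z')\|\ge\delta$. For small $r$, this function is positive, by uniform continuity, and semialgebraic. Hence there is $K$ with $\omega(r)>r^K$ for all small $r$. Take $r=e^k$ small enough for this inequality, for Lemma \ref{lem:classes}, and for $\|u-w\|\le\delta$ to hold on $\hat A(r)$. Lemma \ref{lem:classes} with $\eta=r^K$ covers $A_k$ by at most $C|k|^{n-1}$ sets $Q$. We show that each is an $\epsilon$-cluster.

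Let $\gamma$ be a unit arc with $x=\gamma(1)\in Q$, and let $y\in Q$. Take $\tilde x,\tilde y$ as in Lemma \ref{lem:classes} and a $\delta$-motion with $\Phi_1(\tilde x)=\tilde y$. Define
\begin{align*}
z(t)=\gamma(t)+t(\tilde x-x),\quad c(t)=\Phi_t(z(t))+t(y-\tilde y).
\end{align*}
Then $c(0)=\gamma(0)$ and $c(1)=y$. We have $r/e\le\|\gamma\|=\|\dot\gamma\|\le e^2r$ and
\begin{align*}
c(t)-\gamma(t)=(\Phi_t-\mathrm{id})(z(t))+t(\tilde x-x+y-\tilde y).
\end{align*}
By \eqref{eq:motion} and $\eta\le\delta r$, this difference has Lipschitz constant $O(\delta r)$. Consequently, $c$ has relative length $1+O(\delta)$, and $\dot c/\|\dot c\|=u(\gamma)+O(\delta)$ almost everywhere. The four points $\gamma(t)$, $z(t)$, $\Phi_t(z(t))$, $c(t)$ lie in $\hat A(r)$. By \eqref{eq:w} and $\eta<\omega(r)$, the values of $w$ at consecutive points of this list differ by at most $\delta$. Hence $\|u(\gamma(t))-u(c(t))\|\le5\delta$, and $c$ is an $\epsilon$-path.

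For an arbitrary shell $A_k$, with $r=e^k$, choose $\eta\le\delta r$ so that $u$ varies by at most $\delta$ over distances up to $\eta$ in $\hat A(r)$. The path $\gamma(t)+t(y-\gamma(1))$ shows in the same way that every nonempty compact subset of $A_k$ of diameter at most $\eta$ is an $\epsilon$-cluster. Thus $N_k$ is finite, and finitely many shells can be absorbed in $C$.

Finally, the inversion $\iota(x)=x/\|x\|^2$ has derivative $\|x\|^{-2}P(x)$, where $P(x)=I-2xx^T/\|x\|^2$ is orthogonal. It preserves relative length and maps $A_k$ onto $A_{-k-1}$. It takes the unit arcs, $\epsilon$-paths, and $\epsilon$-clusters of $u$ to those of the field $u^*$ defined by $u^*(\iota(x))=P(x)u(x)$, and conversely. If $u$ is tame at infinity, then $u^*$ is tame at the origin, which gives the last assertion.
\end{proof}

Clusters provide open-loop shortcuts. The next theorem turns them into one time-invariant vector field. The use of ordered patches with an inward-pointing field on each is due to Ancona and Bressan \cite{ancona}. We add a coloring that makes the length bound independent of the number of patches.

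\begin{Theorem}\label{thm:short}
Let $f$ be tame at the origin and $0<\epsilon\le1/2$. There is an admissible, piecewise smooth unit field $v$ with $\|v-u\|<\epsilon$ on $\R^n_*$ whose orbits are polygonal lines. The total length of any orbit inside $A_k$ is at most a finite number $\Lambda_k$, and
\begin{align}\label{eq:length}
\Lambda_k\le Ce^k(1+|k|)^{n-1}
\end{align}
for $k\le0$. If $f$ is also tame at infinity, then \eqref{eq:length} holds for all $k\in\mathbb Z$.
\end{Theorem}
\begin{proof}
\emph{Step 1: targets.} Let $Q_i$, $i\in\mathbb N$, be the $(\epsilon/4)$-clusters given by Lemma \ref{lem:clusters} for all shells. Let $y_i$ minimize $V$ on $Q_i$, and put $r_i=\|y_i\|$. Let $E_i$ be the set of initial points of unit arcs ending in $Q_i$. The sets $E_i$ are compact by the Arzel\`a--Ascoli theorem, and they form a locally finite cover of $\R^n_*$. Since $V$ strictly decreases along unit arcs,
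\begin{align}\label{eq:descent}
V(y_i)<V(z)\quad\text{for all }z\in E_i.
\end{align}
Choose an open ball $B_i\subset\R^n_*$ around $y_i$ that meets only those $E_j$ that contain $y_i$. By \eqref{eq:descent}, $B_i$ is covered by sets $E_j$ with $V(y_j)<V(y_i)$.

\emph{Step 2: patches.} Fix $i$. Every $z\in E_i$ is joined to $y_i$ by an $(\epsilon/4)$-path of relative length at most $2$. This path lies in the annulus $\{e^{-2}r_i\le\|x\|\le e^2r_i\}$ and has length less than $15r_i$. Choose an integer $M$, depending on $i$, so large that $h=15r_i/M$ has the following property. Every closed ball of radius $(\sqrt n+2)h$ centered in this annulus lies in
\begin{align*}
\Omega_i=\{x\;|\;e^{-3}r_i\le\|x\|\le e^3r_i\},
\end{align*}
and any two values of $u$ on such a ball differ by at most $\epsilon/8$.

Divide the path into $M$ arcs of equal length, with successive endpoints $z=b_M,\dots,b_0=y_i$. The chord $b_{m-1}-b_m$, divided by the length of its arc, is an average of unit tangents. It is therefore within $3\epsilon/8$ of $u(x)$ whenever $\|x-b_{m-1}\|\le2h$. So the chord is nonzero, and its direction is within $3\epsilon/4$ of $u(x)$ for these $x$.

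Put $D_0=B_i$. For $m=1,\dots,M$ in turn, let $D_m$ be the open $\eta_m$-neighborhood of the segment $[b_m,b_{m-1}]$, with $0<\eta_m\le h$ so small that
\begin{align}\label{eq:aim}
\Big\|\frac{b_{m-1}-x}{\|b_{m-1}-x\|}-u(x)\Big\|<\epsilon,\quad x\in D_m\setminus D_{m-1}.
\end{align}
This is possible because $D_{m-1}$ is a neighborhood of $b_{m-1}$. For $m\ge1$, we call $D_m$ a \emph{patch} with \emph{index} $i$, \emph{level} $m$, and \emph{aim} $b_{m-1}$. A patch is open and convex, contains its aim, and lies within $2h$ of its aim.

Keep finitely many of the chains $D_1,\dots,D_M$, chosen so that their members $D_M$ cover $E_i$. If the aim of a patch lies in the cube $h(\zeta+[0,1)^n)$ with $\zeta\in\mathbb Z^n$, the \emph{color} of the patch is $\zeta$ modulo $6$. Doing this for every $i$ gives a locally finite family of labeled patches that covers $\R^n_*$.

\emph{Step 3: the field.} Order the indices by increasing $V(y_i)$, breaking ties by $i$. Order the patches lexicographically by index, then by increasing level, then by color, and then arbitrarily. Let $D(x)$ be the earliest patch containing $x$, and let $v(x)$ be the unit vector from $x$ toward its aim.

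In each chain, $D_{m-1}$ is covered by patches earlier than $D_m$; for $m=1$, this follows from Step 1. So $D(x)=D_m$ implies $x\notin D_{m-1}$. Hence $v$ is well defined, and $\|v-u\|<\epsilon$ by \eqref{eq:aim}.

To see that an orbit starts from any $x\ne0$, let $D$ be the earliest patch whose closure contains $x$. Its aim $b$ lies in an earlier patch, so $b\ne x$. The segment $(x,b]$ lies in $D$ by convexity, and near $x$ it avoids all earlier patches by local finiteness. An initial part of $[x,b]$ is thus an orbit.

Next, we show that $D(x(t))$ is nonincreasing along every orbit. The orbit meets finitely many patches $P_1<\dots<P_J$. We prove by induction on $j$ that, once in $P_1\cup\dots\cup P_j$, it stays there. Suppose that it lies in this union at time $t_0$ and is first outside it at time $t_1>t_0$. By the induction hypothesis, it avoids $P_1,\dots,P_{j-1}$ during $[t_0,t_1)$. On this interval, it therefore moves straight toward the aim of $P_j$. Convexity gives $x(t_1)\in P_j$, a contradiction.

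It follows that orbits are polygonal. Moreover, $x(0)$ lies in some $E_j$, and hence in a patch of index $j$. By monotonicity and \eqref{eq:descent}, the index $i$ of $D(x(t))$ satisfies $V(y_i)\le V(y_j)<V(x(0))$. Thus
\begin{align*}
\|x(t)\|\le e^3r_i\le e^3\alpha_1^{-1}(\alpha_2(\|x(0)\|)),
\end{align*}
and $v$ is admissible.

\emph{Step 4: length.} By monotonicity, the times at which $D(x(t))$ has a given index $i$, level, and color form an interval. Distinct cubes of one color are at least $5h$ apart, and patches lie within $2h$ of their aims. By continuity of the orbit, all aims used during this interval lie in a single cube. Let $b$ be one of them. During the interval, $\|x(t)-b\|\le(\sqrt n+2)h$, so $\|v(x(t))-u(b)\|\le9\epsilon/8<1$ and $u(b)^Tv(x(t))\ge1/2$. The length traveled in the interval is therefore at most $4(\sqrt n+2)h$.

Summing over $M$ levels and $6^n$ colors, the length traveled under index $i$ is at most $60\cdot6^n(\sqrt n+2)r_i$. Finally, $\Omega_i$ meets $A_k$ only if $r_i\le e^{k+4}$ and $Q_i$ is a cluster of a shell $A_j$ with $|j-k|\le4$. We may thus take
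\begin{align*}
\Lambda_k=60\cdot6^n(\sqrt n+2)e^{k+4}\sum_{|j-k|\le4}N_j,
\end{align*}
and \eqref{eq:length} follows from Lemma \ref{lem:clusters}.
\end{proof}

\section{Stability analysis for scaled and rotated dynamics}\label{sec:stability}
We first settle what can be done without changing the direction. The continuous fields that vanish at $0$ and are positive multiples of $f$ elsewhere are exactly the right-hand sides of
\begin{align}\label{eq:scaled}
\dot x=s(x)\frac{f(x)}{\|f(x)\|},
\end{align}
where $s$ is a speed. Let $\ell(r)\in[0,\infty]$ be the supremum of the lengths of the trajectories of \eqref{eq:sys} with $\|x(0)\|\le r$.

\begin{Theorem}\label{thm:scaling}
The following statements are equivalent:
\begin{itemize}
\item[(i)] The origin is FxTS for \eqref{eq:scaled} for some speed $s$.
\item[(ii)] $\ell(r)\to0$ as $r\to0$.
\item[(iii)] For every $T>0$, there is $\sigma\in\Kinf$ such that the origin is FxTS for \eqref{eq:scaled} with $s(x)=\sigma(\|x\|)$, with settling time at most $T$.
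\end{itemize}
If $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, the speed in (iii) may instead be taken of the form $\sigma(\|f(x)\|)$.
\end{Theorem}
\begin{proof}
Clearly (iii) implies (i). If (i) holds with settling time at most $T$, then Lemma \ref{lem:time} gives $\ell(r)\le T\max\{s(x)\;|\;\|x\|\le\alpha(r)\}$, with $\alpha=\alpha_1^{-1}\circ\alpha_2$. This proves (ii).

Assume (ii). Choose $1>r_1>r_2>\cdots$ tending to $0$ with $\ell(r_j)\le4^{-j}$, and put $r_j=1-j$ for $j\le0$. Let $Y_j=\{r_{j+1}\le\|x\|\le r_j\}$. For $j\ge1$, an orbit of $u$ travels a length of at most $4^{-j}$ after its first visit to $Y_j$. For $j\le0$, since $V$ decreases along the orbit, its total length in $Y_j$ is at most
\begin{align*}
l_j=\frac{\max_{Y_j}V}{\min_{Y_j}(-\nabla V^Tu)}<\infty.
\end{align*}
Choose $\sigma\in\Kinf$ with $\sigma(r_{j+1})\ge2^{-j}$ for $j\ge1$ and $\sigma(r_{j+1})\ge2^{-j}l_j$ for $j\le0$. The time spent in $Y_j$ is then at most $2^{-|j|}$, and the total time is at most $3$. Multiplying $\sigma$ by $3/T$ and using Lemma \ref{lem:time} gives (iii).

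If $\|f\|$ is radially unbounded, then $\|f(x)\|\ge\beta(\|x\|)$ for some $\beta\in\Kinf$. The speed $\sigma(\beta^{-1}(\|f(x)\|))$ is at least $\sigma(\|x\|)$, so Lemma \ref{lem:time} applies to it as well.
\end{proof}

Length also determines, up to the endpoint values, the admissible exponents for the dynamics of \cite{garg},
\begin{align}\label{eq:garg}
\dot x=\Big(\frac1{\|f(x)\|^p}+\frac1{\|f(x)\|^q}\Big)f(x),
\end{align}
where $0<p<1$ and $q<0$. Let $\ell_f(\rho)$ be the supremum, over all trajectories of \eqref{eq:sys}, of the length traveled in $\{\|f\|\le\rho\}$.

\begin{Corollary}\label{cor:powers}
Suppose that $\ell_f(\rho)\le C\rho^a$ for $\rho\le1$ and $\ell_f(\rho)\le C\rho^b$ for $\rho\ge1$, where $a>1-p$ and $b<1-q$. Then the origin is FxTS for \eqref{eq:garg}. Conversely, FxTS of \eqref{eq:garg} implies these bounds with $a=1-p$ and $b=1-q$.
\end{Corollary}
\begin{proof}
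The time that \eqref{eq:garg} spends in $\{2^{j-1}<\|f\|\le2^j\}$ is at most $C2^{j(a-1+p)}$ for $j\le0$ and at most $C2^{j(b-1+q)}$ for $j\ge1$. Both series converge, so Lemma \ref{lem:time} applies. Conversely, a settling time of at most $T$ gives $\ell_f(\rho)\le T(\rho^{1-p}+\rho^{1-q})$.
\end{proof}

\begin{Remark}
Either hypothesis of \cite[Theorem 4]{garg} gives $f^T(\nabla f+\nabla f^T)f\le-\lambda_0\|f\|^2$. Then $\frac{d}{dt}\|f\|\le-\frac{\lambda_0}2\|f\|$ along \eqref{eq:sys}, so $\ell_f(\rho)\le2\rho/\lambda_0$. The FxTS conclusion of that theorem thus follows from the case $a=b=1$ of Corollary \ref{cor:powers}. Condition (ii) of Theorem \ref{thm:scaling} is local. It holds whenever the origin is locally exponentially stable and $\|f(x)\|\le C\|x\|$ near $0$, and in particular under the assumptions of \cite{ozaslan}.
\end{Remark}

The familiar weak focus shows that GAS does not imply condition (ii).

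\begin{Example}\label{ex:focus}
Let $f(x)=(-x_2,x_1)^T-\|x\|^2x$ on $\R^2$. In polar coordinates, $\dot r=-r^3$ and $\dot\theta=1$, so the origin is GAS. Along any curve with $\dot x=\lambda(t)f(x)$ and $\lambda\ge0$, we have $\frac d{dt}(1/r)=\lambda r\le\|\dot x\|$. Reaching the origin therefore takes infinite length, and no locally bounded nonnegative multiple of $f$, continuous or not, is FTS. Here $-(\nabla f+\nabla f^T)=2\|x\|^2I+4xx^T$ is positive definite for all $x\ne0$, so the uniformity of $\lambda_0$ in \cite[Theorem 4]{garg} cannot be dropped.
\end{Example}

We now state the main result, in which no assumption is made on the length of the trajectories.

\begin{Theorem}\label{thm:main}
Let the origin be GAS for \eqref{eq:sys}, and let $f$ be analytic near the origin or, more generally, tame at the origin. For every $\epsilon>0$, there is a piecewise smooth unit field $v$ with
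\begin{align*}
\Big\|v(x)-\frac{f(x)}{\|f(x)\|}\Big\|<\epsilon\quad\text{for all }x\ne0
\end{align*}
and with the following properties:
\begin{itemize}
\item[(i)] For all $0<p<1$ and $T>0$, there is $\sigma\in\Kinf$, proportional to $r^{1-p}$ on $[0,1]$, such that the origin is FxTS for $\dot x=\sigma(\|x\|)v(x)$ with settling time at most $T$.
\item[(ii)] If $f$ is polynomial or, more generally, also tame at infinity, then for all $0<p<1$ and $q<0$ the origin is FxTS for
\begin{align}\label{eq:final}
\dot x=\big(\|x\|^{1-p}+\|x\|^{1-q}\big)v(x).
\end{align}
The settling time is at most $C(p^{-n}+|q|^{-n})$, where $C$ depends only on $f$ and $\epsilon$.
\end{itemize}
\end{Theorem}
\begin{proof}
We may assume $\epsilon\le1/2$. By Remark \ref{rem:tame}, Theorem \ref{thm:short} applies; let $v$ be the field it provides. By Lemma \ref{lem:time}, a speed $\sigma(\|x\|)$ with $\sigma\in\Kinf$ gives FxTS with settling time at most
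\begin{align}\label{eq:sum}
\sum_{k\in\mathbb Z}\frac{\Lambda_k}{\sigma(e^k)},
\end{align}
provided that this sum is finite. If $\sigma(r)\ge r^{1-p}$ on $[0,1]$, then by \eqref{eq:length} the terms with $k\le0$ contribute at most
\begin{align*}
C\sum_{j\ge0}(1+j)^{n-1}e^{-pj}\le Cp^{-n}.
\end{align*}
For (i), take $\sigma(r)=r^{1-p}$ on $[0,1]$ and $\sigma(e^k)\ge2^k\Lambda_k$ for $k\ge1$. Then \eqref{eq:sum} is finite, and multiplying $\sigma$ by a constant makes it at most $T$. For (ii), the bound \eqref{eq:length} also holds for $k\ge1$, and these terms contribute at most
\begin{align*}
C\sum_{k\ge1}(1+k)^{n-1}e^{qk}\le C(1+|q|^{-n}).
\end{align*}
Since $p^{-n}>1$, the stated bound follows.
\end{proof}

The range of exponents in \eqref{eq:final} includes every pair allowed in \eqref{eq:garg}. The endpoints $p=0$ and $q=0$ fail for every $v$: a speed of order $\|x\|$ can neither reach the origin in finite time nor return from arbitrarily far in bounded time. One may also keep the scaling \eqref{eq:garg} itself.

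\begin{Corollary}
Let $f$ be polynomial with $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. Take $c,\nu_0,\nu_\infty>0$ such that $\|f(x)\|\ge c\|x\|^{\nu_0}$ for $\|x\|\le1$ and $\|f(x)\|\ge c\|x\|^{\nu_\infty}$ for $\|x\|\ge1$. For every $\epsilon>0$, there is a field $\tilde f$ with $\|\tilde f\|=\|f\|$ and $\|\tilde f-f\|\le\epsilon\|f\|$ such that \eqref{eq:garg}, with $\tilde f$ in place of $f$, is FxTS whenever $\nu_0(1-p)<1<\nu_\infty(1-q)$.
\end{Corollary}
\begin{proof}
The constants exist because $\min_{\|x\|=r}\|f(x)\|$ is a continuous, positive, semialgebraic function of $r>0$ that tends to infinity. Put $\tilde f=\|f\|v$. The resulting speed is at least a constant multiple of $\|x\|^{\nu_0(1-p)}+\|x\|^{\nu_\infty(1-q)}$. Theorem \ref{thm:main}(ii) and Lemma \ref{lem:time} give the claim.
\end{proof}

Example \ref{ex:focus} shows that the rotation in Theorem \ref{thm:main} cannot be omitted. Our last example shows that tameness cannot be replaced with smoothness, even for large rotations. It is a variant of the spiral valleys used in \cite{palis,absil} to produce nonconvergent gradient trajectories.

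\begin{Example}
In polar coordinates on $\R^2$, put $\rho=1/r-r$ and
\begin{align*}
U=\rho+3\cos(\rho-\theta),\qquad W=e^{-U},\qquad W(0)=0.
\end{align*}
Near $0$, every derivative of $W$ is bounded by $e^{-1/r}$ times a power of $1/r$, so $W$ is $C^\infty$. It is positive definite and radially unbounded. It has no critical point other than $0$, because $\partial_\rho U+\partial_\theta U=1$. Hence the origin is GAS for $f=-\nabla W$. We claim that no locally bounded field $g$ with $g^Tf\ge0$ is FTS.

Consider a solution of $\dot x=g(x)$ in $\R^2_*$ that tends to $0$, with $\theta$ lifted continuously. The function $U$ is nondecreasing along it. For large $j$, let $t_j$ be the first time at which $\rho=4\pi j$. Suppose that $|\theta(t)-\theta(t_j)|\le1$ on $[t_j,t_{j+1}]$. Then $\psi=\rho-\theta$ increases by more than $3\pi$ over this interval. So the interval contains times $t'<t''$ with $\psi(t')\in2\pi\mathbb Z$ and $\psi(t'')=\psi(t')+\pi$. This gives $U(t'')-U(t')\le\pi+2-6<0$, a contradiction.

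Thus $\theta$ varies by more than $1$ on $[t_j,t_{j+1}]$, where $r\ge1/(4\pi(j+1)+1)$. Summing over $j$ shows that the solution has infinite length. Since its velocity is bounded, it cannot reach the origin in finite time.
\end{Example}

\begin{Remark}
The right-hand sides in Theorem \ref{thm:main} are locally bounded and continuous at the origin, but they may jump across the boundaries of the patches. Every Carath\'eodory solution obeys the settling-time bound and changes direction only finitely often on any compact time interval before it settles. We make no claim about Filippov solutions, which may slide along these boundaries. The field $v$ is built from a Lyapunov function and a stratification, so the constant $C$ is not explicit.
\end{Remark}

\section{Conclusions}\label{sec:conc}
A GAS system can be scaled into a continuous FxTS system exactly when its trajectories near the equilibrium are uniformly short. For analytic systems, an arbitrarily small rotation always produces such trajectories, so GAS alone leads to FxTS. Neither the rotation nor some regularity beyond $C^\infty$ can be dispensed with. We do not know whether the rotation can always be chosen continuous away from the origin, or whether the logarithmic factor in \eqref{eq:length} can be removed.

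\end{document}
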